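# How Many Strata Does Invariant-Stratified Propagation Need to Recover Node Orbits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant-Stratified Propagation (ISP), due to Hevapathige et al., strengthens message passing by sorting nodes into strata according to a graph invariant. Its test, ISP-WL, spends one iteration on each stratum, so it matters how few strata an ideal invariant could use. We answer this question for the task of separating all non-automorphic nodes of an unattributed $n$-node graph, allowing any invariant at any computational cost. For large $n$, ISP-WL needs $n/2-\log_2 n$ strata in the worst case, up to an additive error of 3. For every $k\ge3$, both $k$-WL and ISP-WL with motifs on at most $k$ nodes need at least $n^{1-o(1)}/k$ strata in the worst case. For $3\le k\le n^{1/6}$, we prove that $O(n/k)$ strata always suffice for $k$-WL, so in this range the trade-off between strata and dimension is tight up to a factor $n^{o(1)}$. For each fixed $k\ge3$, the worst case for $k$-WL is $n/(\log n)^{\Theta(1)}$.

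## 1 Introduction

Message-passing graph neural networks separate nodes no better than the 1-dimensional Weisfeiler-Leman test (1-WL) [2, 3]. Hevapathige, Zehmakan, Wijesinghe and Halgamuge [1] go beyond this bound by ranking nodes with an invariant $\phi$ and aggregating over triangles one stratum at a time. They show that their test inherits the distinguishing power of $\phi$. A better invariant is therefore the natural way to improve it, and this raises three questions.

- **Number of Strata.** An invariant with $L$ values costs at least $L$ iterations. Six to eight strata work well in the experiments of [1]. Could a perfect invariant always manage with few?
- **Larger Motifs.** The encoding in [1] extends from triangles to other motifs. How many strata can this save?
- **Higher-Order Propagation.** If the strata are passed to $k$-WL, at what rate can dimension be exchanged for strata?

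In this paper, we study these questions for the strongest node-level goal of a deterministic equivariant model: separating every two nodes that no automorphism relates. One stratum per orbit always achieves this, with no help from propagation. We determine how much propagation can save. Our contributions are as follows.

- **A Sharp Bound for ISP-WL:** For large $n$, the worst case is within 3 of $n/2-\log_2 n$. One graph with 30 nodes already defeats every invariant with eight strata.
- **A Lower Bound in Every Dimension:** In the worst case, $k$-WL needs at least $n^{1-o(1)}/k$ strata. The same holds for ISP-WL with motifs on at most $k$ nodes.
- **A Nearly Matching Upper Bound:** For $3\le k\le n^{1/6}$, $k$-WL needs only $O(n/k)$ strata. Even 3-WL needs only $o(n)$, unlike ISP-WL.

## 2 Related Work

### 2.1 Weisfeiler-Leman Tests and Node Orbits

Cai, Fürer and Immerman [4] showed that no fixed dimension decides isomorphism. The multipedes of Gurevich and Shelah [5] have indistinguishable elements but no nontrivial automorphisms. Germany et al. [8] compare practical signatures for orbit recovery. Closest to our lower bound is the work of Fuhlbrück, Köbler, Ponomarenko and Verbitsky [6]. Following an idea of Evdokimov, they construct pairs of vertex-transitive graphs that require linear dimension. The disjoint union of such a pair needs two strata. Wu, Ren and Ponomarenko [7] prove a dimension lower bound for circulant graphs.

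We need about $n/k$ mutually indistinguishable orbits, each with only $k\,n^{o(1)}$ nodes. To obtain them, we combine the twisting idea of [4, 6] with Tanner's codes on graphs [12], Ramanujan graphs [13] and Frucht's gadgets [14]. The pebble strategy uses a closure argument of a kind familiar from proof complexity [15].

### 2.2 Colorings That Assist Refinement

The distinguishing number [9] counts the colors needed to destroy all automorphisms. Arvind et al. [10] study how many nodes must be individualized before refinement succeeds. Random node features play a similar role in graph learning [11].

All of these methods may color automorphic nodes differently, which an invariant cannot do. Our lower bounds come from this restriction. We know of no earlier study of how many values an invariant needs for orbit recovery.

## 3 Stratification Framework

Graphs $G=(V,E)$ are simple, undirected and unattributed, with $n=|V|$. Logarithms have base 2. We write $N(v)$ for the neighborhood of $v$ and $\Gamma$ for $\mathrm{Aut}(G)$. An *orbit* is an orbit of $\Gamma$ on $V$. As in [1], an *invariant* is a function $\phi$ on $V$ that is constant on orbits. Its level sets are the *strata*, ranked $1,\dots,L$. We also call its values colors. An orbit has a *private* color if it forms a stratum by itself.

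### 3.1 The Tests

ISP-WL [1] keeps a WL color and an initially blank ISP color at each node. Iteration $\ell$ first performs a 1-WL step on the pairs of colors. It then gives each node $v$ of stratum $\ell$ its permanent ISP color. This color injectively encodes $\phi(v)$ and a multiset with one entry for each triangle $vuw$. The entry records the current ISP colors of $u$ and $w$, the gaps $\phi(v)-\phi(u)$ and $\phi(v)-\phi(w)$ in sorted order, and $|\phi(u)-\phi(w)|$.

The test stops when all strata have been processed and the WL colors are stable. So that the output does not depend on node numbering, the pair $u,w$ is unordered and each stratum is updated simultaneously.

We use the $k$-variable convention for $k$-WL, so 3-WL is the first level above 1-WL. It receives $\phi$ as an initial node coloring.

**Definition 3.1 (Strata Number).** A test *recovers the orbits* of $G$ from $\phi$ if its final node color classes are the orbits. Let $S_{\mathrm{ISP}}(n)$ be the least $S$ such that every $n$-node graph has an invariant with at most $S$ strata from which ISP-WL recovers the orbits. Define $S_k(n)$ in the same way for $k$-WL.

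### 3.2 Signatures and Twins

We attach two sets of tuples to each node $v$.

- $M_1(v)$ consists of the neighbors of $v$ and the ordered pairs $(u,w)$ that form a triangle with $v$.
- $M_2(v)$ consists of the tuples $(z,z',w_1,w_2,w_3)$ such that each of $v,w_1,w_2,w_3$ is adjacent to both $z$ and $z'$. Repeated nodes are allowed.

**Definition 3.2 (Signature and Twins).** The *$M$-signature* of $v$ under $\phi$ consists of $\phi(v)$ and the multiset of $\phi$-images of the tuples in $M(v)$. Two distinct orbits are *$M$-twins* if their $M$-signatures agree when they share one color and all other orbits have private colors.

Signatures that differ under $\phi$ also differ under every refinement of $\phi$.

**Proposition 3.3 (What the Tests See).**

1. The final ISP-WL color determines the $M_1$-signature. For $k\ge3$, the $k$-WL color determines the $M_2$-signature.
2. Let a partition of $V$ refine the strata. Suppose that nodes in a common cell have equally many neighbors in each cell, and equally many triangles through each pair of cells. Then ISP-WL splits no cell.

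**Proposition 3.4 (Random Merging).** Let $M\in\{M_1,M_2\}$. Give each orbit in some family an independent uniform color from $\{1,\dots,C\}$, and give all other orbits private colors. Two orbits of the family that are not $M$-twins receive equal $M$-signatures with probability at most $25/C^2$.

## 4 Theoretical Analysis

We treat ISP-WL first and higher-order tests second. All proofs appear in Appendix B.

### 4.1 Strata Needed by ISP-WL

**Theorem 4.1 (Sharp Bound for ISP-WL).** For all sufficiently large $n$,
$$\frac n2-\log n-3\ \le\ S_{\mathrm{ISP}}(n)\ \le\ \frac n2-\log n+2 .$$

The lower bound comes from the following connected graph. Take a connected graph $J$ on $\{1,\dots,q\}$ with no nontrivial automorphism, which exists for every $q\ge6$. Create nodes $r_j^0,r_j^1$ for each $j$. For each edge $jl$ of $J$, join $\{r_j^0,r_j^1\}$ completely to $\{r_l^0,r_l^1\}$. Let $X\subseteq\{0,1\}^q$ consist of $m$ pairs of complementary strings, where $m\ge q$ is odd. Add each $x\in X$ as a node adjacent to $r_1^{x_1},\dots,r_q^{x_q}$.

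The $m$ complementary pairs are orbits, and ISP-WL separates two of them only if $\phi$ already does. With $q=6$ and $m=9$, the graph has 30 nodes and needs at least nine strata.

The running-time guarantee of [1] concerns graphs of bounded degeneracy. These graphs also need an almost linear number of strata.

**Proposition 4.2 (Sparse Graphs).** For all sufficiently large $n$, there is a connected $n$-node graph of degeneracy at most 4 on which ISP-WL needs at least $n/2^{O(\sqrt{\log n})}$ strata to recover the orbits.

### 4.2 Trading Strata for Dimension

**Theorem 4.3 (Lower Bound in Every Dimension).** For all sufficiently large $n$ and all $k\ge3$,
$$S_k(n)\ \ge\ \frac{n}{k\cdot 2^{O(\sqrt{\log n}\,\log\log n)}},$$
with an absolute implied constant. For fixed $k$, we also have $S_k(n)=\Omega\big(n/(\log n)^{3k+4}\big)$. Both bounds hold for ISP-WL extended by any collection of motifs on at most $k$ nodes.

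**Theorem 4.4 (Upper Bound).** Uniformly for $3\le k\le n^{1/6}$,
$$S_k(n)=O\!\left(\frac{n}{k+\log n/\log\log n}\right).$$

By Proposition 3.4, the only obstacle to this upper bound is an orbit with many twins. We show that a large family of small $M_2$-twins must attach to the rest of the graph through a single low-dimensional space. This structure either forces an automorphism between two of them or lets $k$-WL separate them.

**Corollary 4.5 (Strata–Dimension Trade-off).** For $3\le k\le n^{1/6}$, we have $S_k(n)=n^{1-o(1)}/k$. For each fixed $k\ge3$, we have $S_k(n)=n/(\log n)^{\Theta(1)}$.

## 5 Conclusion, Limitations, and Future Work

No choice of invariant lets ISP-WL recover the orbits of all graphs with substantially fewer than $n/2$ strata, and hence with substantially fewer than $n/2$ iterations. Motifs of fixed size reduce the number of strata by at most a polylogarithmic factor.

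These are worst-case results, and they are consistent with the benchmark findings of [1]. They count all values of $\phi$ that the test can see. A network that rounds $\phi$ for scheduling but also reads its unrounded value must be charged for the unrounded values. Our upper bounds choose $\phi$ with knowledge of the orbits, so they do not give efficient algorithms.

Two gaps remain. We do not prove the bound $O(n/k)$ for $k>n^{1/6}$. For fixed $k$, we locate the exponent of $\log n$ only between $1$ and $3k+4$.

## References

1. A. Hevapathige, A. N. Zehmakan, A. Wijesinghe, S. Halgamuge. Invariant-stratified propagation for expressive graph neural networks. arXiv:2603.01388, 2026.
2. K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
3. C. Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.
4. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
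5. Y. Gurevich, S. Shelah. On finite rigid structures. *J. Symbolic Logic* 61, 1996.
6. F. Fuhlbrück, J. Köbler, I. Ponomarenko, O. Verbitsky. The Weisfeiler-Leman algorithm and recognition of graph properties. arXiv:2005.08887, 2020.
7. Y. Wu, Q. Ren, I. Ponomarenko. A lower bound for the Weisfeiler-Leman dimension of circulant graphs. arXiv:2507.10116, 2025.
8. J. Germany, M. Al Sayed, R. Dbouk, A. E. Mouawad, S. Najem. A hierarchy of fast and strong signatures for vertex orbits. arXiv:2611.12653, 2026.
9. M. Albertson, K. Collins. Symmetry breaking in graphs. *Electron. J. Combin.* 3, 1996.
10. V. Arvind, F. Fuhlbrück, J. Köbler, S. Kuhnert, G. Rattan. The parameterized complexity of fixing number and vertex individualization in graphs. arXiv:1606.04383, 2016.
11. R. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
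12. R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory* 27, 1981.
13. A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.
14. R. Frucht. Herstellung von Graphen mit vorgegebener abstrakter Gruppe. *Compositio Math.* 6, 1939.
15. M. Alekhnovich, A. Razborov. Lower bounds for polynomial calculus: non-binomial case. FOCS, 2001.
16. L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.* 129, 1996.
17. B. Xia, S. Zheng. Asymptotic enumeration of minimally transitive permutation groups. arXiv:2608.25792, 2026.
18. P. Potočnik, P. Spiga, G. Verret. Asymptotic enumeration of vertex-transitive graphs of fixed valency. arXiv:1210.5736, 2012.
19. R. Meshulam. An uncertainty inequality for groups of order $pq$. *European J. Combin.* 13, 1992.

# Appendix

## A Background

### A.1 Weisfeiler-Leman Equivalence

For tuples of equal length at most $k$ in a colored graph, write $\bar x\equiv\bar y$ if they satisfy the same formulas of $k$-variable counting logic. Two nodes have the same $k$-WL color exactly when they are equivalent [4].

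Equivalence is also characterized by Duplicator winning the bijective $k$-pebble game [16]. In each round, Spoiler lifts a pebble pair, Duplicator names a bijection $b$ of $V$, and Spoiler places the pair on some $(z,b(z))$. Duplicator must keep the pebbled map a color-preserving partial isomorphism.

We use these standard consequences.

- Equivalent tuples have the same colors, equalities and adjacencies. They remain equivalent when coordinates are rearranged or deleted in the same way.
- If $\bar x\equiv\bar y$ have length less than $k$, some bijection $b$ satisfies $(\bar x,z)\equiv(\bar y,b(z))$ for all $z$. We call this the *extension property*.
- Giving an equivalence class of nodes a new color does not change $\equiv$.

### A.2 Ramanujan Graphs

Let $q>\ell$ be primes congruent to 1 modulo 4, and put $t=(\ell+1)/2$. By [13], there is a connected bipartite Cayley graph of a group $H$ of order $q^3-q$ with these properties:

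- It has $2t$ distinct generators $g_1^{\pm1},\dots,g_t^{\pm1}$.
- Its second largest eigenvalue is at most $2\sqrt\ell$.
- Its girth is at least $2\log_\ell q$.

When the graph in [13] is not bipartite, we take its bipartite double.

### A.3 Counting Vertex-Transitive Graphs

There are $2^{O(s\log s)}$ labeled vertex-transitive graphs on $s$ nodes [17, Corollary 1.7]. There are at least $2^{r^2/24+o(r^2)}$ non-isomorphic connected cubic vertex-transitive graphs on $2^r$ nodes [18, Corollary 5.7].

## B Proofs

### B.1 Framework Section

**Proof of Proposition 3.3.** The ISP color of $v$ encodes $\phi(v)$, and the gaps then give $\{\phi(u),\phi(w)\}$ for each triangle. The WL step of iteration $L$ reveals the multiset of strata of the neighbors, since exactly the nodes of stratum $L$ are still blank. This gives the $M_1$-signature.

If $v\equiv v'$ and $k\ge3$, the extension property matches the pairs in $N(v)^2$ with equivalent pairs in $N(v')^2$. Equivalent pairs have the same colors and equally many common neighbors of each color. Hence the $M_2$-signatures agree.

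For part 2, both colors are constant on cells initially. The counting assumptions show that every update preserves this property. ∎

**Proof of Proposition 3.4.** The two orbits $A,B$ receive the same color with probability $1/C$. Condition on this event. Regard $A\cup B$ and each other orbit as a cell, and add $C$ initially empty cells called buckets.

Fix $a\in A$ and $b\in B$. For a tuple $T$ of cells, let $\mu(T)$ be the number of tuples of $M(a)$ lying in $T$, minus the corresponding number for $M(b)$. Since $A$ and $B$ are not twins, $\mu(T_0)\ne0$ for some $T_0$.

Merge the cells of the family into their random buckets one at a time, updating $\mu$. First merge the cells that do not occur in $T_0$. This leaves $\mu(T_0)$ unchanged, and at most five merges remain.

Suppose that $\mu\neq0$ just before a cell $X$ is merged. Choose a tuple $T$ in the support of $\mu$ with the fewest occurrences of $X$. Suppose $X$ enters a bucket that does not occur in $T$. Every other tuple that becomes identified with $T$ then has fewer occurrences of $X$, and so has value zero. Thus $\mu$ stays nonzero.

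Each remaining merge therefore makes $\mu$ vanish with probability at most $5/C$. The total probability is at most $25/C^2$. ∎

### B.2 Strata Needed by ISP-WL

**Proof of Theorem 4.1, lower bound.** Use the graph of Section 4.1 with $q=\lceil\log n\rceil$, and let $m$ be the largest odd integer at most $n/2-q$. Then $q\le m\le2^{q-1}$ and $m\ge n/2-\log n-3$. Pad the graph to $n$ nodes with a set $U$ of nodes adjacent to all other nodes.

Degrees distinguish $U$, $X$ and the set of nodes $r_j^b$. In the graph induced by the last set, the classes of nodes with equal neighborhoods are the pairs $\{r_j^0,r_j^1\}$. An automorphism thus induces an automorphism of $J$, so it fixes each pair.

It follows that it acts on $X$ as $x\mapsto x+v$ for some $v\in\mathbb F_2^q$. If $v$ is neither all zeros nor all ones, this is an involution without fixed points on the $m$ complementary pairs. That is impossible because $m$ is odd. The all-ones vector does give an automorphism. Hence the orbits are $U$ (if nonempty), the pairs $\{r_j^0,r_j^1\}$, and the complementary pairs.

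Given any invariant, partition $X$ into its strata and take the other orbits as the remaining cells. Every $x\in X$ has one neighbor in each $\{r_j^0,r_j^1\}$, has none in $X$, and is adjacent to all of $U$. Its triangles avoiding $U$ correspond to the edges of $J$. So all nodes of $X$ have the same neighbor and triangle counts with respect to the cells. On the other cells, these counts are constant by symmetry.

By Proposition 3.3(2), ISP-WL splits no cell. Recovering the orbits therefore needs at least $m$ strata. ∎

**Proof of Theorem 4.1, upper bound.** It suffices to find an invariant under which distinct orbits have distinct $M_1$-signatures. In this proof, twins are $M_1$-twins.

*Orbits of size one have no twins.* Suppose $\{a\}$ has a twin $B$. The node $a$ is adjacent to all or none of each other orbit. Equal neighbor counts force each $b\in B$ to have the same neighbors as $a$ outside $B\cup\{a\}$. They also force $B\cup\{a\}$ to be a clique or an independent set. Then exchanging $a$ and $b$ is an automorphism, a contradiction.

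*On orbits of size two, twins form equivalence classes.* Let $e(A,B)$ count the ordered adjacent pairs in $A\times B$, and let $t(A,B,C)$ count the ordered triangles in $A\times B\times C$. For $|A|=|B|=2$ we have $t(A,A,A)=t(B,B,B)=0$. After cancellation, the twin conditions say that
$$e(A,W)=e(B,W),\qquad e(A,A)=e(B,B),\qquad t(A,W,W')=t(B,W,W'),$$
$$t(A,A,W)=t(B,B,W),\qquad t(A,A,B)=t(A,B,B)$$
for all orbits $W,W'\notin\{A,B\}$. These hold exactly when the transposition of $A$ and $B$ preserves $e$ and $t$, and this relation is transitive.

Let $O_1,\dots,O_m$ be a largest class, with $m=0$ if no orbit has size two. Every permutation of this class preserves $e$ and $t$.

*Case 1: $m\le0.49n$.* Give private colors to the at most $(n-2m)/3$ orbits of size at least three. Put the other orbits independently into $C=\lceil n^{0.7}\rceil$ random buckets. By Chernoff's bound, Proposition 3.4 and Markov's inequality, some outcome has both of these properties:

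- Each bucket contains at most $m/C+n^{0.2}$ members of each twin class.
- Only $O(n^{0.6})$ pairs of non-twins have equal signatures.

Color each of these orbits by its bucket and its rank among its twins in that bucket. Then give private colors to the orbits in the exceptional pairs. All signatures are now distinct. The number of colors is at most $m+(n-2m)/3+o(n)\le0.497n+o(n)$.

*Case 2: $m>0.49n$.* Call an orbit $W$ outside the class *split* if each of its nodes has exactly one neighbor in $O_i$. This does not depend on $i$. Any other outside orbit is either completely joined to every $O_i$ or has no edge to any of them. Let $W_1,\dots,W_q$ be the split orbits, and let $R$ be their union. The two nodes of $O_i$ are adjacent to complementary halves of each $W_l$.

We first show that the $O_i$ are not joined to one another by perfect matchings. Suppose they are. The matchings among any three of them form either two triangles or a hexagon, and the same alternative holds for all triples. Put $\kappa=0$ in the first case and $\kappa=1$ in the second. Using the matchings to $O_1$, label $O_i=\{x_i^0,x_i^1\}$ so that, for $i\ne j$, the nodes $x_i^b$ and $x_j^{b'}$ are adjacent exactly when $b+b'=\kappa\pmod 2$. Every automorphism flips all of the $O_i$ or none.

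For $w\in W_l$, let $x_i^{b_i(w)}$ be its neighbor in $O_i$. The parity of $b_i(w)+b_j(w)$ is constant on $W_l$ and is determined by $t(O_i,O_j,W_l)$. It is therefore the same for all $i\ne j$. Two of any three bits agree, so this parity is zero. Exchanging $x_1^b$ with $x_2^b$ for both $b$ is then an automorphism, a contradiction.

So the $O_i$ are pairwise completely joined, or there are no edges between them. If $x\in O_i$ and $y\in O_j$, with $i\ne j$, had the same neighbors in $R$, then so would their partners. Exchanging the two orbits accordingly would be an automorphism. Hence $q\ge1$, and the $2m$ nodes of the class have distinct neighborhoods in $R$.

We now count these neighborhoods. Let $\chi_i:\Gamma\to\mathbb Z_2$ record whether an automorphism flips $O_i$. Fix $w_l\in W_l$ for each $l$. For $x\in O_i$, the set $N(x)\cap R$ is determined by $\chi_i$ and the adjacencies of $x$ to $w_1,\dots,w_q$.

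The stabilizer of $w_l$ lies in the kernel of every $\chi_i$. The intersection of these kernels thus has index at most the even number $h=\min_l|W_l|$, so at most $h$ of the $\chi_i$ are distinct. This gives $2m\le h2^q$, and
$$\log m\le q+\log h-1\le q+h/2-1\le qh/2\le|R|/2.$$

Finally, give $O_i$ color $i$. There are fewer than $0.02n$ split or singleton orbits. Give them distinct colors from $\{1,\dots,m-1\}$, and give all remaining orbits private colors. The number of colors is at most
$$m+\frac{n-2m-|R|}{2}\le\frac n2-\log m\le\frac n2-\log n+2.$$

It remains to separate $O_j$ from the orbit $A$ that shares its color. If $A$ is split, its nodes have one neighbor of color $m$, whereas the nodes of $O_j$ have zero or two.

If $A=\{a\}$, take $x\in O_j$ and let $i\ne j$ be the color of $W_1$. If $a$ and $x$ have equally many neighbors in $O_m$, they also have equally many in $O_i$. But $a$ sees all or none of $W_1$, while $x$ sees half. So their neighbor counts differ in color $m$ or in color $i$. ∎

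**Proof of Proposition 4.2.** By A.3, for some $r=O(\sqrt{\log n})$ there are $4n$ non-isomorphic connected cubic vertex-transitive graphs on $2^r$ nodes. Each has between zero and three triangles at a node. Take the disjoint union of $\lfloor(n-1)/2^r\rfloor$ of them with the same count. Pad it to $n-1$ nodes with isolated nodes, and add one node adjacent to all others.

The result is connected and has degeneracy at most 4. Each cubic graph is an orbit. Proposition 3.3(2) applies to the partition consisting of the last node, the padding, and the strata of the remaining nodes. Hence the cubic graphs must lie in distinct strata. ∎

### B.3 Lower Bound in Every Dimension

**Parameters.** Choose a prime $\ell\equiv1\pmod4$ in $[4\log n,8\log n]$ and a prime $q\equiv1\pmod 4$ in $(Q,2Q]$. Take the Cayley graph of A.2. We choose $Q$ and an even integer $d\ge4$ so that

$$\text{every nonempty set of at most }2k\text{ elements of }H\text{ induces average degree at most }d/2.\tag{1}$$

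- For the general bound, take $Q=\ell k^{1/3}$ and $d=2\lceil1+2\sqrt\ell\rceil$. Then $2k(\ell+1)\le|H|\le8\ell^3k$. A set $U$ induces average degree at most $2\sqrt\ell+(\ell+1)|U|/|H|$, which gives (1).
- For fixed $k$, take $Q=\ell^k$ and $d=4$. Then $|H|\le8\ell^{3k}$. The girth exceeds $2k$, which gives (1).

We may assume $|H|\le n$, since otherwise the claimed bound is trivial. For large $n$, the primes in $(\ell+1,4\ell]$ have product greater than $n$. One of them, $p$, therefore does not divide $|H|$. Note also that $t-d-1\ge\log n$.

**The twisted graphs.** Let $F$ be the space of polynomials over $\mathbb F_p$ of degree less than $d$. Assign the distinct points $\alpha_{g_j^{\pm1}}=\pm j$ to the generators. For $\varepsilon\in\mathbb F_p^t$, write $\varepsilon_g=\varepsilon_j$ when $g=g_j^{\pm1}$. Define $X_\varepsilon$ on $H\times F$ by
$$(h,x)\sim(hg,x')\iff x(\alpha_g)+x'(-\alpha_g)=\varepsilon_g .$$
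The rule is symmetric. We call $\{h\}\times F$ the *fiber* over $h$.

Two nodes of a fiber that agree at some $\alpha_g$ have a common neighbor. By interpolation at two points, each fiber therefore lies in one component. Since the Cayley graph is connected, so is $X_\varepsilon$.

Left multiplication by $H$ preserves $X_\varepsilon$. For any $v\in F$, so does adding $v(z)$ to the fibers on one side of the bipartition and $-v(-z)$ to those on the other. Together these maps act transitively.

**Lemma B.1 (Many Inequivalent Twists).** For each $\varepsilon$, at most $p^{d+1}$ vectors $\varepsilon'$ admit an isomorphism $X_\varepsilon\to X_{\varepsilon'}$ that maps every fiber to itself.

*Proof.* Let $\theta_h:F\to F$ be the map on the fiber over $h$. Two nodes of this fiber have the same neighbors over $hg$ exactly when they agree at $\alpha_g$. So $\theta_h$ preserves agreement at each $\alpha_g$.

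Choose $d+1$ of these points. By Lagrange interpolation, suitable nonzero multiples $y_1,\dots,y_d$ of the first $d$ evaluations are coordinates on $F$ whose sum is the last evaluation. Thus $\theta_h-\theta_h(0)$ acts coordinatewise, by maps $f_i$ with $f_i(0)=0$, and
$$\sum_if_i(y_i)=f\Big(\sum_iy_i\Big)$$
for some $f$. Setting all but one coordinate to zero gives $f_i=f$. Hence $f$ is additive, and so it is linear over $\mathbb F_p$. This shows that $\theta_h(x)=\lambda_hx+v_h$ for some $\lambda_h\in\mathbb F_p$ and $v_h\in F$.

Preservation of edges gives, for every $a\in\mathbb F_p$,
$$\lambda_ha+\lambda_{hg}(\varepsilon_g-a)+v_h(\alpha_g)+v_{hg}(-\alpha_g)=\varepsilon'_g.$$
So all $\lambda_h$ equal a single $\lambda$. Since $p\nmid|H|$, we can average over $h$. With $v=|H|^{-1}\sum_hv_h$, we obtain
$$\varepsilon'_g=\lambda\varepsilon_g+v(\alpha_g)+v(-\alpha_g).$$
There are at most $p^{d+1}$ choices of $(\lambda,v)$. ∎

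Call $W\subseteq H$ *closed* if every element outside $W$ has at most $d/2$ neighbors in $W$. Let $\mathrm{cl}(U)$ be the least closed superset of $U$. It arises by repeatedly adding an element with more than $d/2$ neighbors in the current set, and it is monotone in $U$.

Given $\eta\in\mathbb F_p^t$, a *solution on $W$* is a map $h\mapsto f_h$ from $W$ to $F$ such that $f_h(\alpha_g)+f_{hg}(-\alpha_g)=\eta_g$ whenever $h,hg\in W$.

**Lemma B.2 (Local Solutions Extend).** If $U\subseteq U'$ and $|U'|\le k$, every solution on $\mathrm{cl}(U)$ extends to $\mathrm{cl}(U')$.

*Proof.* We may assume $U'\neq\emptyset$. If the closure process for $U'$ reached $2|U'|$ elements, they would span more than $|U'|d/2$ edges, contradicting (1). So $|\mathrm{cl}(U')|<2k$.

By (1), we can order $\mathrm{cl}(U')\setminus\mathrm{cl}(U)$ so that each element has at most $d/2$ earlier neighbors. Each also has at most $d/2$ neighbors in $\mathrm{cl}(U)$. In this order, each $f_h$ has prescribed values at no more than $d$ distinct points. Interpolation supplies it. ∎

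**Proof of Theorem 4.3.** Put $s=|H|p^d$. We prove $S_k(n)\ge n/(3s)$, which gives the two bounds for the two choices of parameters. We may assume $n\ge3s$. Put $m=\lfloor n/s\rfloor-1\ge n/(3s)$.

*The graph.* By Lemma B.1, the twists fall into at least $p^{t-d-1}\ge n$ classes under isomorphisms that map every fiber to itself. Take disjoint graphs $X_1,\dots,X_m$ from distinct classes.

For each $h\in H$, add an *anchor* adjacent to the fiber over $h$ in every $X_i$. For each $h$ and $j$, join anchor $h$ to anchor $hg_j$ by a path with $j+1$ inner nodes, and attach a leaf to the first inner node. The anchors and paths use at most $s$ nodes. Pad to $n$ nodes with nodes adjacent to all others, and call the result $G$.

*Each $X_i$ is an orbit.* The transitive symmetries of $X_i$ described above extend to $G$. Conversely, every automorphism of $G$ preserves the padding. With the padding removed, path nodes and leaves have degree at most 3, nodes of the $X_i$ have degree $2tp^{d-1}+1\in(3,p^d]$, and anchors have degree greater than $p^d$. So these three sets are preserved.

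The paths force the induced map $\beta$ on anchors to satisfy $\beta(hg_j)=\beta(h)g_j$. Thus $\beta$ is a left multiplication, and after composing with its inverse we may assume that all anchors are fixed. If the automorphism maps a node of $X_i$ into $X_j$, then by connectivity it maps $X_i$ onto $X_j$, fiber by fiber. Hence $i=j$.

*No two of these orbits can share a stratum.* Suppose $\phi$ has the same value on $X_i=X_\varepsilon$ and $X_j=X_{\varepsilon'}$. Put $\eta=\varepsilon'-\varepsilon$. A solution $f$ on $W$ defines a color-preserving partial automorphism of $G$. It exchanges $(h,x)\in X_i$ with $(h,x+f_h)\in X_j$ for $h\in W$, and it fixes all nodes outside $X_i\cup X_j$.

In the pebble game, let $U$ be the set of $h$ whose fiber in $X_i$ or $X_j$ carries a pebble. Duplicator maintains a solution on $\mathrm{cl}(U)$ whose partial automorphism agrees with the pebbled map. When a pebble pair is lifted, she restricts the solution to the new closure.

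For each $h\in H$, she then chooses an extension to $\mathrm{cl}(U\cup\{h\})$ by Lemma B.2, and uses it to exchange the two fibers over $h$. She fixes all nodes outside $X_i\cup X_j$. This is a bijection, and her condition holds after every reply. So $k$-WL does not separate $X_i$ from $X_j$, and at least $m$ strata are needed.

*Motifs.* By the extension property, equivalent nodes lie in equally many rooted copies of any motif on at most $k$ nodes, with any prescribed equivalence classes at the other nodes. By induction over the updates, all colors of the motif version of ISP-WL are constant on equivalence classes. The same lower bound follows. ∎

### B.4 Upper Bound in Higher Dimensions

In this subsection, twins are $M_2$-twins, and $a(x,z)\in\{0,1\}$ denotes adjacency. Fix an integer $s$ with $2\le s\le n^{1/6}$, and call an orbit *small* if it has at most $s$ nodes. A *star* consists of a small orbit $O=O_0$, its center, and $m=\lceil10s\sqrt n\rceil$ small twins $O_1,\dots,O_m$ of $O$, its members. For $z\notin O$, put $r(z)=(a(o,z))_{o\in O}$.

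**Lemma B.3 (Linear Attachment).** For each member $O_i$ and each $x\in O_i$, there is $c_x\in\mathbb R^O$ such that $a(x,z)=c_x\cdot r(z)$ for all $z\notin O\cup O_i$.

*Proof.* Put $Q_i(z,z')=|N(z)\cap N(z')\cap O_i|/|O_i|$. Fix orbits $Z,Z'\ne O$, possibly equal, and restrict these matrices to $Z\times Z'$. Consider only members other than $Z$ and $Z'$.

Count the tuples in the twin condition for $O_0$ and $O_i$, averaging the root over its orbit. This gives
$$\sum_{Z\times Z'}(Q_0-Q_i)\,P_1P_2P_3=0,\tag{2}$$
where products are entrywise. Here each $P_l$ counts the common neighbors of $z,z'$ in one cell, which is either $O_0\cup O_i$ or another orbit.

*Two members have equal matrices.* Suppose not. Group the members into at least $4s\sqrt n$ disjoint pairs, and let $D_1,D_2,\dots$ be the differences $Q_i-Q_j$ within the pairs. Each $D_b$ is nonzero, is $\Gamma$-invariant, and has rank at most $2s$.

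We use an uncertainty argument in the spirit of [19]. By transitivity, every column of $D_b$ is nonzero and all its rows have supports of equal size. The supports of at most $2s$ spanning rows cover all columns. So $D_b$ is nonzero on at least a fraction $1/(2s)$ of the entries.

Some entry is therefore nonzero in at least $2\sqrt n$ of the $D_b$. These give more than $n$ nonzero entrywise products $D_bD_c$ with $b<c$.

Any two such products are orthogonal. Indeed, some factor $Q_i-Q_j=(Q_0-Q_j)-(Q_0-Q_i)$ occurs exactly once among their four factors. The other three involve none of $O_0,O_i,O_j$, so (2) applies. But a $\Gamma$-invariant matrix on $Z\times Z'$ is determined by one row, so these matrices span a space of dimension at most $n$. This is a contradiction.

*All members have matrix $Q_0$.* Sum (2) over all choices of $P_2$ and $P_3$. Consider the inner product with weights $|N(z)\cap N(z')|^2$, which is positive definite on the span of the $Q_i$. For distinct members $O_i,O_j$ we obtain
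$$\langle Q_0-Q_i,\,Q_j\rangle=0,\qquad\langle Q_0-Q_i,\ |O_0|Q_0+|O_i|Q_i\rangle=0.$$
If $Q_j$ equals $Q_i$ or $Q_0$, then $Q_0-Q_i$ is orthogonal to both $Q_0$ and $Q_i$, and so it vanishes. The equal pair found above thus gives one member with matrix $Q_0$. That member gives the same conclusion for all the others.

Letting $Z,Z'$ vary, we get $Q_i=Q_0$ on all pairs of nodes outside $O\cup O_i$. Up to positive factors, these matrices are $B_i^{\top}B_i$ and $B_0^{\top}B_0$, where $B_i$ and $B_0$ are the adjacency matrices from $O_i$ and $O$ to those nodes. So $B_i$ and $B_0$ have the same row space. ∎

Choose at most $s$ nodes outside $O$ whose vectors span all the $r(z)$, and discard the members that contain them. Let $Y$ be the union of the remaining members, and put $R=V\setminus(O\cup Y)$. The *type* of $x\in Y$ is $\tau(x)=N(x)\setminus Y$. By Lemma B.3, the type is determined by $r(x)$ and the adjacencies of $x$ to the chosen nodes. So there are at most $4^s$ types.

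For $y\in Y$, write $r(y)=\sum_{z\in R}\beta_z(y)r(z)$, with coefficients that depend only on $r(y)$. Put
$$\Phi(x,y)=\sum_{z\in R}\beta_z(y)\,a(x,z).$$
This depends only on $\tau(x)$ and $\tau(y)$. By Lemma B.3, it equals $a(x,y)$ whenever $x,y\in Y$ lie in different orbits.

Define a graph $\Delta$ on $Y$ by joining distinct $x,y$ when $a(x,y)$ differs from $\Phi(x,y)$ or from $\Phi(y,x)$. Each component of $\Delta$ lies within one orbit.

**Lemma B.4 (Exchange).** Let $B,B'$ be disjoint unions of components of $\Delta$. Every type-preserving isomorphism $G[B]\to G[B']$ extends to an automorphism of $G$.

*Proof.* Use the isomorphism on $B$, its inverse on $B'$, and the identity elsewhere. Adjacencies within $B$ and within $B'$ are preserved. All other adjacencies involving these sets are determined by types, either directly or through $\Phi$. ∎

**Lemma B.5 (No Stars of Tiny Orbits).** There is a constant $c>0$ such that, for large $n$, no star exists when $s\le c\log n/\log\log n$.

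*Proof.* For a remaining member $O_i$, the set $\tau(O_i)$ is an orbit of $\Gamma$ on types. There are at most $4^s$ such orbits, and $|\tau(O_i)|\le s$. The graph $G[O_i]$ is vertex-transitive. By A.3, the number of possibilities for $G[O_i]$ together with its types is at most $4^ss^s2^{O(s\log s)}$, up to isomorphism.

For small $c$, this is less than $\sqrt n\le m-s$. Lemma B.4 then gives an automorphism between two distinct orbits, a contradiction. ∎

**Lemma B.6 (Stars Need Few Colors).** Let $k\ge2s+1$. Take an invariant in which $O$ is a stratum and $Y$ is a union of strata. After at most $s\log s$ suitable members receive private colors, every orbit in $Y$ is a color class of $k$-WL.

*Proof.* Let $\bar o$ list $O$. We first prove that, under any such invariant,
$$x\in Y\ \text{ and }\ (\bar o,x)\equiv(\bar o,y)\quad\Longrightarrow\quad x,y\text{ lie in the same orbit}.\tag{3}$$

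The hypothesis gives $y\in Y$ and $r(x)=r(y)$. For $z\in R$, extension gives $z'\in R$ with $(\bar o,x,z)\equiv(\bar o,y,z')$. Then $r(z')=r(z)$, so Lemma B.3 gives $a(x,z)=a(y,z')=a(y,z)$. Thus the hypothesis of (3) always implies $\tau(x)=\tau(y)$.

Let $\bar x$ list the component of $x$ in $\Delta$, starting with $x$. Extend $y$ to a tuple $\bar y$ with $(\bar o,\bar x)\equiv(\bar o,\bar y)$. The map $\bar x\mapsto\bar y$ preserves adjacency and types, and hence preserves $\Delta$.

These tuples have length at most $2s<k$. A further $\Delta$-neighbor of $\bar y$ would therefore give one of $\bar x$ by extension. So $\bar y$ lists a whole component. The two components are equal, or Lemma B.4 applies to them. In both cases (3) follows.

Now let $K=\{\pi\in\mathrm{Sym}(O):\pi\bar o\equiv\bar o\}$. This is a group, because equivalence is preserved by rearranging coordinates. Refining the invariant replaces $K$ by a subgroup.

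Suppose $x\in Y$ is equivalent to a node $y$ in another orbit. By extension, $(\bar o,x)\equiv(\pi\bar o,y)$ for some $\pi\in K$. Give the orbit of $x$ a private color. If $\pi$ remained in $K$, then under the new coloring $(\bar o,x')\equiv(\pi\bar o,y)$ for some $x'$, which must lie outside the orbit of $x$. Under the old coloring we would have $(\bar o,x)\equiv(\bar o,x')$, contradicting (3).

So each step at least halves $|K|$, and there are at most $\log(s!)\le s\log s$ steps. ∎

**Proof of Theorem 4.4.** Let $n$ be large, and take
$$s=\max\{\lfloor(k-1)/2\rfloor,\ \lfloor c\log n/\log\log n\rfloor\}.$$
Give private colors to the at most $n/s$ orbits that are not small.

Among the small orbits, remove disjoint stars until none remains. There are at most $\sqrt n/s$ of them. If there is any, then $k\ge2s+1$ by Lemma B.5. For each star, give private colors to its center and discarded members, give $Y$ one new color, and apply Lemma B.6. This uses $O(\sqrt n\log n)$ colors in total.

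Every orbit in a star is now a $k$-WL class, and it remains one under further refinement by an invariant. By A.1, we may treat these orbits as having private colors at no further cost.

Each remaining small orbit has fewer than $m$ remaining twins. Color these orbits randomly with $C=\lceil n/s\rceil$ new colors. By Proposition 3.4, the expected number of pairs with equal $M_2$-signatures is at most
$$\frac{nm}{C}+\frac{25n^2}{C^2}=O(s^2\sqrt n)=O(n/s),$$
where the last step uses $s\le n^{1/6}$. Fix an outcome that meets this bound, and give private colors to the orbits in those pairs.

By Proposition 3.3(1), $k$-WL now separates all orbits. The invariant has $O(n/s)$ strata, as required. ∎
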